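\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\def\eps{\varepsilon}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{Talagrand's concentration inequality\\ for empirical processes without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Talagrand's kernel inequality moves a typical sample into a given large set
at a cost that is small on average. We show that, for a class of nonnegative
functions with a finite mistake bound in online prediction, a single point
of the set works for all functions at once.
It follows that every Lipschitz function of the empirical process, convex or not,
satisfies Bernstein's inequality with the weak second moment, up to an additive
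term that depends on neither the sample size nor the distribution.
For empirical covariance operators this gives a dimension-free
isoperimetric inequality in the operator norm.
\end{abstract}

\vskip 5mm

\section{Introduction and the proof of the main theorem}

Our starting point is Theorem 4.2 of Talagrand \cite{Ta}, in the form given to it
by Panchenko \cite{Pa}. Let $\Omega$ be a standard Borel space and let
$P=\mu_1\times\cdots\times\mu_n$ be a product probability on $\Omega^n.$
For $f\colon\Omega\to[0,1]$ we write
$$
\sigma_f^2:=\sum_{i\leq n}\int f^2\,d\mu_i .
$$
The letter $L$ denotes a universal constant, not always the same.
The result of \cite{Ta}, \cite{Pa}, stated there for equal factors, has the following
consequence. If $P(A)\geq 1/2$ then, for all $x$ outside a set of probability $2e^{-u},$
there is a probability measure $\nu$ on $A$ such that
\begin{equation}
\int\sum_{i:\,y_i\neq x_i}f(y_i)\,d\nu(y)\leq L\bigl(\sigma_f\sqrt u+u\bigr)
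\quad\mbox{for all } f\colon\Omega\to[0,1].
\label{old}
\end{equation}
Two features of (\ref{old}) shape the known inequalities for empirical processes.
First, it bounds an average over $A,$ so it applies to suprema and other convex
functions, while Gaussian concentration applies to all Lipschitz functions.
Second, it controls the new points $y_i$ but not the discarded points $x_i.$
These are responsible for the expected supremum that appears in the variance term
of \cite{Ta}, \cite{Bo}, \cite{KR}. Theorem 2 in \cite{Pa} treats the functional
$\sup_f\sum_i(\mu f-f(x_i)),$ for which the discarded points can be ignored.

We will remove both restrictions, at the price of one combinatorial parameter of the class.
A {\it question} is a pair $(z,\tau)\in\Omega\times(0,1].$ Given $f,$ the answer $1$
is correct if $f(z)>\tau/4,$ and the answer $0$ is correct if $f(z)<\tau.$
A {\it learner} answers questions one at a time, and after each answer receives a signal
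$s\in\{0,1,-1\}.$ Each answer is a measurable function of the current question and of the
earlier questions and signals. We say that a class ${\cal F}$ has {\it mistake bound} $D$
if some learner has the following property. For any $f\in{\cal F}$ and any finite
sequence of questions $(z_t,\tau_t)$ one can choose signals $s_t$ so that
\begin{equation}
\mbox{answer $t$ is correct whenever $s_t=0,$}\qquad
\sum_{t:\,s_t\neq0}\tau_t\leq D.
\label{mb}
\end{equation}
Thus a nonzero signal reports a mistake and gives a hint of one bit.
For a class of sets one can take for $D$ its Littlestone dimension \cite{Li},
and for a finite class the halving algorithm gives $D=\log_2|{\cal F}|.$
Similar weighted counts of mistakes appear in online regression \cite{AHK}.
We will see in Section 2 that the quadratic forms $\la\theta,z\ra^2$ on the unit ball of
a Hilbert space have $D=64.$

From now on ${\cal F}$ is a countable class of measurable functions $f\colon\Omega\to[0,1]$
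with mistake bound $D.$ Each $f$ defines a pseudometric on $\Omega^n,$
$$
\Delta_f(x,y):=\sum_{i:\,x_i\neq y_i}\bigl(f(x_i)+f(y_i)\bigr).
$$

\begin{theorem}
Let $u\geq1$ and let $A,B\subseteq\Omega^n$ satisfy $P(A)\geq e^{-u},$ $P(B)\geq e^{-u}.$
Then there exist $x\in A$ and $y\in B$ such that
\begin{equation}
\Delta_f(x,y)\leq L\bigl(\sigma_f\sqrt u+u+D\bigr)\quad\mbox{for all } f\in{\cal F}.
\label{main}
\end{equation}
\end{theorem}
{\it Remark.} The dependence on $D$ cannot be improved. Let $n=k^2,$ let $\mu_i$ be uniform on
$\{0,i\},$ and let ${\cal F}$ consist of the indicators of subsets of $\{1,\ldots,n\}$
with at most $k$ elements. Then $D=k$ and $\sigma_f\leq\sqrt k.$ Let $A$ and $B$ consist of the points with
at most $(n-k)/2$ and at least $(n+k)/2$ nonzero coordinates. For large $k$ we can take $u=2,$
but $\sup_f\Delta_f(x,y)\geq k$ for all $x\in A,$ $y\in B.$ This is a variant of the example in
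\cite{Ta88}, which shows that convexity cannot be dropped in general.

\medskip

The proof uses four lemmas. The first is a coupling in the manner of Marton \cite{Mar}
(see also \cite{Sa}), with an explicit kernel in place of the one in \cite{Ta}, \cite{Pa}.
Let $Y$ and $Y'$ be independent, with laws $P(\,\cdot\,|A)$ and $P.$ Let ${\cal A}_i$ be generated by
$(Y_j,Y_j')_{j\leq i},$ and write $\E_i$ for the conditional expectation given ${\cal A}_i.$
Let $\rho_i$ be the density with respect to $\mu_i$ of the law of $Y_i$ given ${\cal A}_{i-1},$ and put
$$
h_i:=\Bigl(1-\frac{\rho_i(Y_i')}{\rho_i(Y_i)}\Bigr)_+ .
$$
Given ${\cal A}_n,$ let $\eta_i\in\{0,1\}$ be independent with means $h_i.$
Set $X_i=Y_i'$ if $\eta_i=1,$ and $X_i=Y_i$ otherwise.

\begin{lemma}
The vector $X$ has law $P,$ and $\E\sum_i h_i^2\leq4u.$ If $Z=Y$ or $Z=Y'$ then,
for $f\colon\Omega\to[0,1]$ and $\delta\geq1,$
\begin{equation}
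\frac{1}{\sqrt\delta}\sum_{i\leq n}\E_{i-1}\sqrt{h_i}\,f(Z_i)^{3/2}
\leq\frac{2\sigma_f^2}{\delta}+4\delta\sum_{i\leq n}\E_{i-1}h_i^2 .
\label{comp}
\end{equation}
\end{lemma}
{\it Proof.} Condition on ${\cal A}_{i-1}$ and $\eta_1,\ldots,\eta_{i-1},$ and omit the index $i.$
The mass moved from $y$ to $y'$ has density $(\rho(y)-\rho(y'))_+$ with respect to $\mu\times\mu.$
Hence the density of $X_i$ at $y$ equals
$$
\rho(y)-\int\bigl(\rho(y)-\rho(y')\bigr)\,d\mu(y')=1,
$$
which proves the first claim. Next,
\begin{align*}
\E_{i-1}h_i^2&=\iint\frac{(\rho(y)-\rho(y'))_+^2}{\rho(y)}\,d\mu\,d\mu
\leq4\iint\Bigl(\sqrt{\rho(y)}-\sqrt{\rho(y')}\Bigr)_+^2d\mu\,d\mu\\
&=4\Bigl(1-\Bigl(\int\sqrt\rho\,d\mu\Bigr)^2\Bigr)\leq4\int\rho\log\rho\,d\mu,
\end{align*}
because $(\int\sqrt\rho\,d\mu)^2\geq\exp(-\int\rho\log\rho\,d\mu)$ by Jensen's inequality.
The expectations of the last integrals add up to $\log(1/P(A))\leq u.$

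If $h_i>1/2$ then $\sqrt{h_i/\delta}\,f^{3/2}\leq1\leq4\delta h_i^2.$ If $h_i\leq1/2$ we use
$$
\sqrt{h_i/\delta}\,f^{3/2}=(\delta h_i^2)^{1/4}(f^2/\delta)^{3/4}\leq\delta h_i^2+f^2/\delta .
$$
We have $\E_{i-1}f(Y_i')^2=\int f^2d\mu.$ Since $h_i\leq1/2$ means that $\rho(Y_i)\leq2\rho(Y_i'),$ we also have
$$
\E_{i-1}f(Y_i)^2I(h_i\leq1/2)\leq\iint f(y)^2\,2\rho(y')\,d\mu\,d\mu=2\int f^2d\mu .
$$
This proves (\ref{comp}).
\qed

It remains to bound $\sum_i\eta_if(Z_i)$ for all $f$ simultaneously.
The mistake bound enters only through the next lemma. The device of indexing
predictors by the positions of their mistakes comes from \cite{BPS}.

\begin{lemma}
Let $({\cal G}_t)_{0\leq t\leq N}$ be a filtration. Suppose that the question $(z_t,\tau_t)$ and the weight
$\pi_t\in[0,1]$ are ${\cal G}_{t-1}$-measurable, that $\xi_t$ is ${\cal G}_t$-measurable, and that
$\E(e^{\xi_t}|{\cal G}_{t-1})\leq1.$ Let ${\cal I}=\{t:\pi_t>0\}.$
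Then there are random variables $\Xi_m\geq0$ with $\E\Xi_m\leq1,$ not depending on $f,$ with the following property.
For each $f\in{\cal F}$ there are random sets ${\cal J},{\cal M}\subseteq{\cal I}$ such that
$\sum_{t\in{\cal M}}\tau_t\leq D,$
\begin{equation}
\{t\in{\cal I}\setminus{\cal M}:f(z_t)\geq\tau_t\}\subseteq{\cal J}\subseteq\{t:f(z_t)>\tau_t/4\},
\label{sandwich}
\end{equation}
and, for all $m\leq N,$
\begin{equation}
\sum_{t\in{\cal J},\,t\leq m}\xi_t\leq\sum_{t\in{\cal M},\,t\leq m}\log\frac1{\pi_t}
+2\sum_{t\leq m}\pi_t+\Xi_m .
\label{count}
\end{equation}
\end{lemma}
{\it Proof.} We ask the learner only the questions with $t\in{\cal I}.$ For a sequence of signals $s,$
let $a_t(s)$ be the answer to question $t,$ and let $a_t(s)=0$ for $t\notin{\cal I}.$
It is ${\cal G}_{t-1}$-measurable and depends only on $s_1,\ldots,s_{t-1}.$ Define $W_0=1$ and
$$
W_m:=\sum_{s\in\{0,1,-1\}^m}\ \prod_{t\leq m}
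\frac{e^{a_t(s)\xi_t}I(s_t=0)+\pi_tI(s_t\neq0)}{1+2\pi_t}.
$$
Summing over $s_m$ first, we see that $\E(W_m|{\cal G}_{m-1})\leq W_{m-1}.$
Therefore $\Xi_m:=(\log W_m)_+$ has expectation at most $1.$
Given $f,$ take the signals from (\ref{mb}), with $s_t=0$ outside ${\cal I},$ and let
$$
{\cal M}=\{t:s_t\neq0\},\qquad{\cal J}=\{t:s_t=0,\ a_t(s)=1\}.
$$
Then (\ref{sandwich}) says that the answers outside ${\cal M}$ are correct, and (\ref{count})
follows by keeping only the corresponding term of $W_m.$
\qed

The next lemma is the main step. A direct union bound over the mistakes would lose
a factor $\log n.$ We avoid it because a mistake at level $\tau$ costs about $\log(\tau/h_i)$ to describe,
while each selected point at this level gains an amount of the same order.
A suitable order of the questions lets all the levels share one mistake bound.

\begin{lemma}
Fix $z_i\in\Omega,$ $h_i\in[0,1]$ for $i\leq n,$ and $\delta\geq1.$
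Let $\eta_i\in\{0,1\}$ be independent with means $h_i,$ let $H=\sum_ih_i^2,$ and put
$$
c_f:=\frac{10}{\sqrt\delta}\sum_{i\leq n}\sqrt{h_i}\,f(z_i)^{3/2}+3\delta H+9D.
$$
Then
\begin{equation}
\E\sup_{f\in{\cal F}}\Bigl(\sum_{i\leq n}\eta_if(z_i)-16\delta\sum_{i\leq n}\eta_ih_i-4c_f\Bigr)_+\leq24.
\label{sel}
\end{equation}
\end{lemma}
{\it Proof.} We may assume that all $h_i>0.$ Consider the finitely many pairs $t=(i,k)$ with integer $k\geq2$ and
$$
\tau_t:=4^k\delta h_i\leq1,
$$
and write $z_t=z_i.$ If $f(z_i)\geq16\delta h_i,$ let $t(i,f)$ be the pair $(i,k)$ with
$\tau_t\leq f(z_i)<4\tau_t.$ In the sums below we omit those $i$ for which $t(i,f)$ is not defined. We have
$$
\sum_i\eta_if(z_i)\leq16\delta\sum_i\eta_ih_i+4\sum_i\eta_i\tau_{t(i,f)},
$$
so it is enough to show that $\E\sup_f(\sum_i\eta_i\tau_{t(i,f)}-c_f)_+\leq6.$

Let $\eta_t\in\{0,1\}$ be independent, with mean $h_i$ for $t=(i,k).$ The last expectation does not decrease
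if $\eta_i$ is replaced by $\eta_{t(i,f)}.$ To see this, make the replacement for one $i$ at a time, with
all other variables fixed. After adding one index to account for the positive part, the supremum has the form
$\sup_f(b_f+a_f\eta_i)$ with $a_f\geq0,$ and its expectation is
$$
(1-h_i)\sup_fb_f+h_i\sup_f(b_f+a_f).
$$
The new supremum is always at least $\sup_fb_f.$ For any $g$ with $a_g>0$ it is at least $b_g+a_g$
on the event $\eta_{t(i,g)}=1,$ which has probability $h_i.$ This proves the claim. Thus it suffices to show that
\begin{equation}
\E\sup_{f\in{\cal F}}(T_f-c_f)_+\leq6,\quad\mbox{where}\quad
T_f:=\sum_t\eta_t\tau_tI\bigl(f(z_t)\geq\tau_t\bigr).
\label{goal}
\end{equation}

Since $2^kh_i\leq1,$ we can write $\eta_t=\zeta_t\eps_t,$ where $\zeta_t,\eps_t\in\{0,1\}$ are all independent
and have means $2^kh_i$ and $2^{-k}.$ Number the pairs $t=1,\ldots,N$ so that
$$
\beta_t:=\tau_t/k
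$$
is nonincreasing, and let $\beta_{N+1}=0.$ We apply Lemma 2 with ${\cal G}_t$ generated by
all the $\zeta$'s and by $\eps_1,\ldots,\eps_t,$ and with
$$
\pi_t=16^{-k}\zeta_t,\qquad\xi_t=(k\eps_t-1)\log2 .
$$
This is allowed because $\E e^{\xi_t}=(2-2^{-k})/2\leq1.$
The sets ${\cal J}$ and ${\cal M}$ do not depend on $m.$ Multiplying (\ref{count}) by $\beta_m-\beta_{m+1}$
and summing over $m,$ we get
$$
\log2\sum_{t\in{\cal J}}\tau_t\Bigl(\eps_t-\frac1k\Bigr)\leq4\log2\sum_{t\in{\cal M}}\tau_t+V+\Xi,
$$
where $V=\sum_t\tau_t\pi_t$ and $\Xi=\sum_m(\beta_m-\beta_{m+1})\Xi_m.$ Here we used $2\beta_t\leq\tau_t.$
Note that $\E\Xi\leq\beta_1\leq1.$ For $t\in{\cal J}$ we have $\zeta_t=1,$ and therefore
$2(\eps_t-1/k)\geq\eta_t-(\zeta_t-\eta_t).$ Since $2/\log2\leq3,$ it follows from (\ref{sandwich}) that
\begin{equation}
T_f\leq\sum_t(\zeta_t-\eta_t)\tau_tI\bigl(f(z_t)>\tau_t/4\bigr)+9D+3V+3\Xi .
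\label{path}
\end{equation}
The variable $V$ is a sum of independent terms with values in $[0,1],$ and
$$
\E V\leq\sum_i\sum_{k\geq2}4^k\delta h_i\cdot16^{-k}\cdot2^kh_i=\delta H/2 .
$$
Hence $\E e^V\leq e^{2\E V}\leq e^{\delta H}$ and $\E(V-\delta H)_+\leq1.$

We now take the conditional expectation of (\ref{path}) given $\eta=(\eta_t),$ for each fixed $f.$
We have $\E(\zeta_t-\eta_t|\eta)\leq2^kh_i=\sqrt{\tau_th_i/\delta}.$ For each $i,$ the sum of $\tau_t^{3/2}$
over the pairs $t=(i,k)$ with $\tau_t<4f(z_i)$ is at most $\frac{64}{7}f(z_i)^{3/2}.$ Thus
$$
T_f-c_f\leq3\,\E\bigl((V-\delta H)_++\Xi\,\big|\,\eta\bigr).
$$
The right side does not depend on $f,$ and (\ref{goal}) follows.
\qed

The last lemma replaces the empirical sum in $c_f$ by the sum in (\ref{comp}).
This is the step that keeps the expected supremum out of the variance.
It uses symmetrization with a tangent sequence, as in \cite{RST}.

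\begin{lemma}
Let $(Z_i,h_i)\in\Omega\times[0,1]$ be ${\cal A}_i$-measurable, and let
$Q=\sum_i(h_i^2+\E_{i-1}h_i^2).$ There is a random variable $\Xi\geq0$ with $\E\Xi\leq1$ such that,
almost surely, for all $f\in{\cal F},$
$$
\sum_{i\leq n}\sqrt{h_i}\,f(Z_i)^{3/2}\leq
L\Bigl(\sum_{i\leq n}\E_{i-1}\sqrt{h_i}\,f(Z_i)^{3/2}+D+Q+\Xi\Bigr).
$$
\end{lemma}
{\it Proof.} Write $V_i=(Z_i,h_i).$ Using new independent randomness for each $i,$ draw $V_i'$ from the law
of $V_i$ given ${\cal A}_{i-1}.$ Let $\eps_i\in\{0,1\}$ be fair coins independent of everything else.
Let $(z_i,g_i)$ equal $V_i$ if $\eps_i=1$ and $V_i'$ if $\eps_i=0.$ Let ${\cal G}_{i-1}$ be generated by
${\cal A}_{i-1},$ by $(V_j',\eps_j)_{j<i}$ and by $(z_i,g_i),$ and let ${\cal G}_n$ be generated by all the variables.
This is a filtration. Since $V_i$ and $V_i'$ have the same law given ${\cal A}_{i-1}$ and $(V_j',\eps_j)_{j<i},$
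the coin $\eps_i$ is independent of ${\cal G}_{i-1}.$

For integers $\ell,j\geq0$ put $\chi_{\ell,j}(z,h)=I(h\geq4^{-\ell},\ f(z)\geq4^{-j}).$ Apply Lemma 2 with
$$
\tau_i=4^{-j},\qquad\pi_i=16^{-\ell}I(g_i\geq4^{-\ell}),\qquad e^{\xi_i}=\eps_i+1/2 .
$$
Then $|{\cal M}|\leq4^jD$ and $\pi_i\leq g_i^2.$ By (\ref{sandwich}) and (\ref{count}) with $m=n,$
$$
\sum_i\eps_i\chi_{\ell,j}(V_i)\leq
L\Bigl(\sum_i\chi_{\ell,j+1}(V_i')+(\ell+1)4^jD+\sum_ig_i^2+\Xi_{\ell,j}\Bigr),
$$
where $\Xi_{\ell,j}\geq0$ does not depend on $f$ and $\E\Xi_{\ell,j}\leq1.$
Conditioning on ${\cal A}_n$ gives
$$
\sum_i\chi_{\ell,j}(V_i)\leq
L\Bigl(\sum_i\E_{i-1}\chi_{\ell,j+1}(V_i)+(\ell+1)4^jD+Q+\E_n\Xi_{\ell,j}\Bigr).
$$
We multiply this by $2^{-\ell}8^{-j}$ and sum over $\ell$ and $j.$ The lemma follows, because
$\sum_{\ell,j}(\ell+1)2^{-\ell-j}<\infty$ and
$$
\frac17\sqrt h\,f(z)^{3/2}\leq\sum_{\ell,j\geq0}2^{-\ell}8^{-j}\chi_{\ell,j}(z,h)\leq\frac{16}{7}\sqrt h\,f(z)^{3/2}.
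$$
\qed

\noindent
{\it Proof of Theorem 1.} Consider the coupling of Lemma 1, and let $Z=Y$ or $Z=Y'.$
For each $\delta\in\{1,2,4,\ldots\}$ apply Lemma 3 conditionally on ${\cal A}_n,$ with $z_i=Z_i,$
and denote the supremum in (\ref{sel}) by $\Theta_\delta.$ Together with Lemma 4 and (\ref{comp}), this gives,
for all $f\in{\cal F}$ and all these $\delta,$
$$
\sum_{i\leq n}\eta_if(Z_i)\leq L\Bigl(\frac{\sigma_f^2}{\delta}+\delta R+D\Bigr),
\qquad R:=\sum_{i\leq n}\eta_ih_i+Q+\Xi+\sum_\delta\frac{\Theta_\delta}{\delta}.
$$
We have $\E R\leq12u+49\leq61u.$ By Markov's inequality, with probability at least $3/4$ we have $R\leq488u$
for both choices of $Z.$ On this event take, for each $f,$ the smallest $\delta\geq\sigma_f/\sqrt u$ in our range.
We obtain
$$
\Delta_f(Y,X)\leq\sum_{i\leq n}\eta_i\bigl(f(Y_i)+f(Y_i')\bigr)\leq L\bigl(\sigma_f\sqrt u+u+D\bigr)
\quad\mbox{for all } f\in{\cal F}.
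$$
Let $A'$ be the set of $w\in\Omega^n$ for which some $x\in A$ satisfies all these bounds on $\Delta_f(x,w).$
We may assume that $A$ is Borel, so that $A'$ is analytic and hence measurable.
Since $Y\in A$ and $X$ has law $P,$ we get $P(A')\geq3/4.$ In the same way $P(B')\geq3/4.$
Therefore $A'$ and $B'$ have a common point, and the triangle inequality for $\Delta_f$ gives (\ref{main}).
\qed

\section{Concentration inequalities for empirical processes}

Theorem 1 gives concentration for any measurable function $Z\colon\Omega^n\to\Reals$ such that
\begin{equation}
|Z(x)-Z(y)|\leq\sup_{f\in{\cal F}}\Delta_f(x,y).
\label{lip}
\end{equation}
In the arguments of \cite{Ta}, \cite{Pa} the function $f$ that bounds $Z(x)-Z(y)$ may depend on $x$ only.
In (\ref{lip}) it may depend on both points. In particular, (\ref{lip}) holds for every function of the process
$(\sum_if(x_i))_{f\in{\cal F}}$ that is $1$-Lipschitz in the supremum norm. Examples are the two-sided
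supremum of the centered process, the distance from the process to an arbitrary set, and the minimax values
$$
\inf_s\sup_t\Bigl(\sum_{i\leq n}f_{s,t}(x_i)-c_{s,t}\Bigr).
$$
As in \cite{Pa}, we use the uniform second moment $\sigma^2:=\sup_{f\in{\cal F}}\sigma_f^2.$

\begin{theorem}
Let $Z$ satisfy (\ref{lip}) and let $M$ be a median of $Z.$ Then, for $u\geq1,$
$$
P\bigl(|Z-M|>L(\sigma\sqrt u+u+D)\bigr)\leq2e^{-u}.
$$
\end{theorem}
{\it Proof.} Let $A=\{Z\leq M\}$ and $B=\{Z>M+L(\sigma\sqrt u+u+D)\},$ with $L$ from Theorem 1.
No pair $x\in A,$ $y\in B$ satisfies (\ref{main}). Since $P(A)\geq1/2\geq e^{-u},$ we must have $P(B)<e^{-u}.$
The same argument applies to $-Z.$
\qed

We now show that $D$ is bounded for natural infinite-dimensional classes.
Let $1<p\leq2$ and $1/p+1/q=1.$ Let $E$ be a separable Banach space in which
\begin{equation}
\|w+v\|^p\leq\|w\|^p+\la J(w),v\ra+K^p\|v\|^p\quad\mbox{for all } w,v\in E,
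\label{smooth}
\end{equation}
where $J(w)\in E^*$ is the derivative of $\|\cdot\|^p$ at $w.$ This holds in a Hilbert space with $p=2$ and $K=1,$
and in $L_r,$ $1<r<\infty,$ with $p=\min(r,2).$ Every superreflexive space has an equivalent norm
that satisfies (\ref{smooth}) for some $p$ and $K$ (see \cite{Pi}, \cite{Xu}).
The following is the usual analysis of the perceptron, as in \cite{GLS}, with a margin that varies from question to question.

\begin{lemma}
Let $v\colon\Omega\to E$ and $\varphi\colon\Omega\times\Reals\to[0,1]$ be measurable, with $\|v(z)\|\leq1$
and $\varphi(z,\cdot)$ $1$-Lipschitz. Then the class of functions
$$
f_\theta(z)=\varphi\bigl(z,\la\theta,v(z)\ra\bigr)^q,\qquad\theta\in E^*,\ \|\theta\|\leq1,
$$
has mistake bound $(4qK)^q.$
\end{lemma}
{\it Proof.} The learner keeps a vector $w\in E,$ initially $0.$ Given a question $(z,\tau),$ let
$\gamma=\tau^{1/q}/(2q)$ and define $\alpha>0$ by $K^p\alpha^{p-1}=\gamma/2.$ The learner answers $1$ if and only if
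$$
\varphi\bigl(z,\la J(w),v(z)\ra\bigr)\geq\tau^{1/q}-\gamma,
$$
and, on receiving the signal $s,$ replaces $w$ by $w+s\alpha v(z).$

Fix $\theta.$ We send $s=0$ after a correct answer. Since $4^{-1/q}\leq1-1/q$ for $q\geq2,$ a wrong answer implies that
$|\la\theta-J(w),v(z)\ra|\geq\gamma,$ and then we let $s$ be the sign of $\la\theta-J(w),v(z)\ra.$
By (\ref{smooth}), such a step decreases $\|w\|^p-\la\theta,w\ra$ by at least
$$
\alpha\gamma-K^p\alpha^p=\Bigl(\frac{\gamma}{2K}\Bigr)^q=\frac{\tau}{(4qK)^q}.
$$
This quantity starts at $0$ and is never less than $-1,$ which proves (\ref{mb}).
\qed

{\it Remark.} For $q=2$ the lemma covers, after scaling, the square loss and the logistic loss over a ball
of a reproducing kernel Hilbert space with a bounded kernel. The exponent $q$ is critical.
In the example that follows Theorem 1, replace the point $i$ by the basis vector $e_i\in\ell_p,$ and take
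$f(z)=|\la\theta,z\ra|^r$ with $\theta=k^{-1/q}I_C,$ $|C|\leq k.$ Then
$\sigma\leq k^{1/2-r/q}$ and $\sup_f\Delta_f(x,y)\geq k^{1-r/q}.$ So for $r<q$ the inequality (\ref{main}) fails
with any constant in place of $D.$

\medskip

Finally, let $X_1,\ldots,X_n$ be independent vectors in a separable real Hilbert space with $\|X_i\|^2\leq b,$ and let
$$
S:=\sum_{i\leq n}X_i\otimes X_i,\qquad
\sigma_\theta^2:=\sum_{i\leq n}\E\la X_i,\theta\ra^4,\qquad
\sigma:=\sup_{\|\theta\|\leq1}\sigma_\theta .
$$
Denote by $\lambda_k(S)$ the $k$th largest eigenvalue of $S.$ The second part of the next theorem uses the fact that
(\ref{main}) charges each function only for its own second moment.

\begin{theorem}
Let $u\geq1.$

{\rm(a)} If $\Phi$ is $1$-Lipschitz in the operator norm and $M$ is a median of $\Phi(S),$ then
$$
P\bigl(|\Phi(S)-M|>L(\sigma\sqrt u+bu)\bigr)\leq2e^{-u}.
$$

{\rm(b)} Suppose that the $X_i$ are identically distributed and that, for some $\kappa\geq1,$
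$\E\la X_1,\theta\ra^4\leq\kappa^2(\E\la X_1,\theta\ra^2)^2$ for all $\theta.$
If $M_k$ is a median of $\lambda_k(S),$ then
$$
P\Bigl(|\lambda_k(S)-M_k|>L\Bigl(\kappa\sqrt{\frac un}\,(M_k+\kappa^2b)+bu\Bigr)\Bigr)\leq2e^{-u}.
$$
\end{theorem}
{\it Proof.} By homogeneity we can take $b=1.$ By Lemma 5, the functions $\la\theta,z\ra^2,$ $\|\theta\|\leq1,$
on the unit ball have mistake bound $64.$ We let $\theta$ range over a countable dense set. Part (a) is then a case of Theorem 2.

For (b), let $\Sigma=\E X_1\otimes X_1.$ We first recall why the event
$$
G:=\{n\Sigma\preceq2S+L\kappa^2\,{\rm Id}\}
$$
has probability at least $0.9$ (see \cite{Ol} for sharper bounds of this kind).
For $r>0$ let ${\cal E}=\{\theta:\la\Sigma\theta,\theta\ra+r\|\theta\|^2\leq1\},$ and let $\phi(t)=\min(t^2,\kappa^2).$
The function $\phi$ is $2\kappa$-Lipschitz. By symmetrization and the contraction principle (Theorem 4.12 in \cite{LT}),
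$$
\E\sup_{\theta\in{\cal E}}\Bigl|\sum_{i\leq n}\bigl(\phi(\la X_i,\theta\ra)-\E\phi(\la X_i,\theta\ra)\bigr)\Bigr|
\leq L\kappa\sqrt{n/r}.
$$
Taking for $r$ a large multiple of $\kappa^2/n,$ we make this supremum at most $n/4$ with probability $0.9.$
Since $0\leq t^2-\phi(t)\leq t^4/(4\kappa^2),$ we then have $\la S\theta,\theta\ra\geq n\la\Sigma\theta,\theta\ra-n/2$ on ${\cal E}.$
On the boundary of ${\cal E}$ this reads $n\Sigma\preceq2S+nr\,{\rm Id},$ as claimed.

We have $\sigma_\theta\leq\kappa\sqrt n\,\la\Sigma\theta,\theta\ra.$ Therefore, if $x\in G$ and the pair $x,y$ satisfies (\ref{main}), then
$$
(1-\alpha)S(x)-\beta\,{\rm Id}\preceq S(y)\preceq(1+\alpha)S(x)+\beta\,{\rm Id},
$$
where $\alpha=L\kappa\sqrt{u/n}$ and $\beta=L(\alpha\kappa^2+u).$
The set $A=G\cap\{\lambda_k\leq M_k\}$ has probability at least $0.4\geq e^{-u}.$ By the minimax formula for eigenvalues,
no pair $x\in A,$ $y\in B=\{\lambda_k>(1+\alpha)M_k+\beta\}$ satisfies (\ref{main}), so $P(B)<e^{-u}.$
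If $\alpha\leq1,$ the lower tail follows in the same way from $A=G\cap\{\lambda_k\geq M_k\}$ and
$B=\{\lambda_k<(1-\alpha)M_k-\beta\}.$ If $\alpha>1,$ this last set is empty.
\qed

{\it Remark.} For a general $\Phi,$ the earlier bounds that we know come from the martingale method, with the strong
variance $\sum_i\E\|X_i\|^4,$ or from $|\Phi(S)-\Phi(\E S)|\leq\|S-\E S\|$ and an estimate of this norm such as \cite{Ti}.
For $n=d^2$ uniform points on the unit sphere of $\Reals^d$ they give fluctuations of order $d$ and $\sqrt d,$
while Theorem 3 gives a constant. For eigenvalues, the convexity arguments of \cite{AKV}, \cite{Me} lose a power of the index $k,$
and the comparison with a Gaussian model in \cite{BH} has errors that grow with the dimension.
Even for $\lambda_1,$ the variance terms of \cite{Ta}, \cite{Bo}, \cite{KR} can be unbounded when $\sigma=b=1,$
as happens for $n$ points drawn uniformly from an orthonormal basis of $\Reals^n.$

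The second moment in Theorem 3(a) cannot be replaced by the variance. If $X_i=(e_0+\eps_ie_i)/\sqrt2$ with random signs $\eps_i,$
then $\sum_i{\rm Var}\la X_i,\theta\ra^2\leq1/4$ for $\|\theta\|\leq1.$ But $\|S(x)-S(y)\|$ is the square root of the Hamming distance,
so some $1$-Lipschitz $\Phi$ has fluctuations of order $n^{1/4}.$
On the other hand, we do not claim that a finite mistake bound is necessary in Theorem 1, and we have not tried to
obtain small values of the constants.

\end{document}
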